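# Actions Without a Clock: Rate-Reward-Memory Trade-off in Unichain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The controller of a Markov decision process (MDP) can use its actions to send a message to a receiver that observes the states. Wu, Chen and Gündüz expressed the capacity $C(V)$ of this channel, at average reward $V$, as an optimization over stationary policies. The codes that attain it, however, change their decision rule with time. We ask what can be sent when the policy assigned to each message must itself be time-invariant. For finite unichain MDPs, with vanishing error and no shared randomness, we answer this for two kinds of memory at code length $n$.

If the policy sees only the states of the last $c\log n$ steps, the capacity is zero when $cH^*<1$, where $H^*$ is the largest entropy rate of the state process. When $cH^*>1$, it is the value of a convex program with an entropy constraint. If the policy is a randomized controller with $n^a$ memory states, where $1/2\le a\le1$, the capacity is exactly $(2-1/a)\,C(V)$. We also find the capacity of these controllers under every budget of private randomness. Without randomness, it is zero for all $a<1$.

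## 1 Introduction

Communication through actions is most attractive for agents too simple to carry a radio, such as insects and microscopic robots. Such agents also have little working memory. Their behavior is best described by a fixed rule that maps recent observations, or a small internal state, to an action. It is therefore natural to ask how much memory this form of communication needs.

Wu et al. (2025) model the problem by the *action-state channel*, whose input is the action and whose output is the next state. They observe that its capacity formula involves only a stationary randomized policy, with no dependence on history. That policy is the distribution from which codewords are drawn. Each codeword is a list of $n$ decision rules, and the controller must know the time in order to follow it. Thus the code needs no history, but it does need a clock.

In this paper, we remove the clock. The message selects a time-invariant policy, which is then left to run. We limit the working memory of this policy, but not the size of its lookup table. There are two ways to replace the clock, and they lead to different trade-offs.

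First, the recent states can serve as an address into the table. This works only while the state process has enough entropy to keep producing new addresses. The controller may then have to alternate between high-entropy periods, in which it communicates, and silent periods, in which it collects reward.

Second, the controller can choose addresses at random. Its random choices then use up part of the channel. We show that this loss is unavoidable, and that the fraction lost is the same for every unichain MDP and every reward level.

**Contributions.** For finite unichain MDPs: (1) We determine the capacity-reward trade-off of policies with a window of $c\log n$ past states, for every $c$ with $cH^*\neq1$. (2) We determine the trade-off of controllers with $n^a$ memory states, for every $a>0$ and every randomness budget. (3) We construct time-invariant codes that attain both.

## 2 Related work

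Sokota et al. (2022) studied communication in MDPs with observable actions. The action-state channel of Wu et al. (2025) is a POST channel (Permuter et al., 2014), and feedback capacities of this type go back to Chen and Berger (2005). Chen and Gündüz (2026) embed a message while preserving a given stationary action distribution. Their encoder uses the whole history and randomness shared with the receiver. These works do not give the capacity under a bound on the memory of a time-invariant encoder.

The value of a clock is well known in finite-memory hypothesis testing (Cover, 1969; Hellman and Cover, 1970), and Zhang et al. (2026) discuss it for symmetry breaking. MDP strategies with random memory updates appear in Brázdil et al. (2011).

When actions are observed without noise, our question is related to the minimax redundancy of a class of sources (Merhav and Feder, 1995). The closest bound we know is due to Han et al. (2024). For $K$-state hidden Markov sources on a fixed alphabet, the redundancy is $O(K^2\log(n/K^2))$ once $n$ exceeds a constant multiple of $K^2$. Such a parameter count explains why no positive rate is possible for $a<1/2$. Our main concern is the range $1/2<a<1$, where the controller has more parameters than there are observations.

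That windows longer than $(\log n)/H$ seldom recur in a process of entropy rate $H$ is classical (Wyner and Ziv, 1989; Ornstein and Weiss, 1993). We borrow the use of a window as a seed from Kirchenbauer et al. (2023). The idea of using a seed only when it has enough empirical entropy is from Christ et al. (2024). In our setting, the entropy is itself controlled and costs reward. The truncation of likelihood ratios in Lemma 4 follows an idea from importance sampling (Chatterjee and Diaconis, 2018).

*Notations:* Logarithms are natural unless marked. We write $[K]=\{1,\dots,K\}$, $s_i^j=(s_i,\dots,s_j)$ and $s^j=s_1^j$. Relative entropy is denoted by $\mathrm{KL}$.

## 3 Preliminaries and System Model

**Markov decision process.** The MDP has finite state and action sets $\mathcal S$ and $\mathcal X$, kernel $T(s'|s,x)$, reward $r(s,x)$, and an arbitrary initial distribution. We assume that it is *unichain*: every stationary deterministic policy has one recurrent class. The same then holds for randomized stationary policies, because a set that is closed under such a policy is closed under any selection from its support. Hence each stationary policy has a unique stationary state-action law, its *occupation measure*, which depends continuously on the policy. The occupation measures form the polytope $\mathcal W$ of distributions $w$ that satisfy the balance equations
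$$\sum_x w(s',x)=\sum_{s,x}w(s,x)T(s'|s,x),\qquad s'\in\mathcal S .$$

For a nonnegative matrix $\nu$ on $\mathcal S^2$ with row sums $\nu(s)$, let
$$\mathsf H(\nu)=\sum_{s,s'}\nu(s,s')\log\frac{\nu(s)}{\nu(s,s')}.$$
This function is continuous, concave and positively homogeneous, hence superadditive. Let $h(s,x)$ be the entropy of $T(\cdot|s,x)$, and let $\nu_w(s,s')=\sum_xw(s,x)T(s'|s,x)$. Define
$$\mathsf H(w)=\mathsf H(\nu_w),\qquad I(w)=\mathsf H(w)-\sum_{s,x} w(s,x)h(s,x),\qquad r(w)=\sum_{s,x} w(s,x)r(s,x).$$
Thus $\mathsf H(w)=H(S^+|S)$ and $I(w)=I(X;S^+|S)$, where $S^+$ is the next state. Put $H^*=\max_{\mathcal W}\mathsf H$ and $V^*=\max_{\mathcal W}r$. The capacity-reward function of Wu et al. is
$$C(V)=\max\{I(w):w\in\mathcal W,\ r(w)\ge V\},\qquad V\le V^*.$$

**Codes.** A code of length $n$ assigns a policy to each message $m\in\mathcal M$. The message $M$ is uniform and independent of $S_1$. The receiver decodes it from $S^{n+1}$. Policies may randomize privately, but no randomness is shared.

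A pair $(R,V)$ is *achievable* in a class of policies if some sequence of codes in that class has vanishing error probability and
$$\liminf_n \frac1n\log|\mathcal M|\ge R,\qquad \liminf_n\frac1n\sum_{t=1}^n\mathbb E\,r(S_t,X_t)\ge V.$$
The set of achievable pairs is closed, by a diagonal argument. The *capacity* at reward $V$ is the largest achievable $R$.

**Time-invariant policies.** We consider two classes.

**(a) Window policies.** Let $L=\lfloor c\log n\rfloor$. The action $X_t$ is drawn from $\pi_m(\cdot|\sigma_t)$, where $\sigma_t=S_{t-L}^t$ is the *window*. For $t\le L$, we set $\sigma_t=S^t$.

**(b) Finite-state controllers.** Let $K=\lfloor n^a\rfloor$. The controller has a memory $Z_t\in[K]$, whose initial law may depend on $m$. At each step it draws $Y_t=(X_t,Z_{t+1})$ from a kernel $\kappa_m(\cdot|Z_t,S_t)$. A sequence of codes has *randomness budget* $\rho\in[0,\infty]$ if
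$$\limsup_n\frac1n\sum_{t=1}^nH(Y_t|Z_t,S_t,M)\le\rho .$$

## 4 The Capacity-Reward-Memory Trade-off

Throughout, the MDP is finite and unichain, and $V\le V^*$. The proofs are in Appendix A.

**Theorem 1.** *If $cH^*<1$, the capacity of window policies is zero. If $cH^*>1$, their capacity at reward $V$ is*
$$
\begin{aligned}
\max_{\theta\in[0,1],\ w\in\mathcal W}\quad&\theta\, I(w)\\
\text{s.t.}\quad&\mathsf H(w)\ge 1/c,\qquad \theta\, r(w)+(1-\theta)V^*\ge V .
\end{aligned}\tag{1}
$$

In the variable $\mu=\theta w$, problem (1) is a convex program, since $I$ and $\mathsf H$ are concave and homogeneous. The number $\theta$ is the fraction of time spent communicating. The constraint involves the entropy of the state process, which includes the noise of the environment. That noise limits $I(w)$, but it also supplies new addresses.

**Theorem 2.** *The capacity at reward $V$ of controllers with $\lfloor n^a\rfloor$ memory states and randomness budget $\rho$ is*
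$$
\begin{cases}
0,&0<a\le 1/2,\\[3pt]
(2a-1)\min\left\{\dfrac{C(V)}{a},\ \dfrac{\rho}{1-a}\right\},&1/2<a<1,\\[8pt]
C(V),&a\ge1 .
\end{cases}
$$
*In particular, with unlimited randomness and $1/2\le a\le 1$, it equals $(2-1/a)\,C(V)$.*

For example, $n^{2/3}$ memory states give exactly half of the capacity at every reward level. This is so even though the memory is too small to hold a pointer into a message of linear length.

The converse rests on the following fact. When $1/2<a<1$, each nat of message that reaches the receiver is accompanied, asymptotically, by at least $(1-a)/(2a-1)$ nats about the controller's private randomness. Both must fit within $C(V)$.

## 5 Coding Schemes Without a Clock

### 5.1 The window code

**1) Preparation.** Suppose that $cH^*>1$ and that (1) is positive. Appendix A.2 shows that, at an arbitrarily small loss in rate and reward, we may assume the following.

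- **(P1)** All actions at a state have the same possible successors. The resulting transition graph has one closed communicating class $\mathcal S_0$. Each edge has probability at least $p>0$ under every action.
- **(P2)** The target rate is $\theta I(w_1)>0$ and the target reward is $\theta r(w_1)+(1-\theta)r(w_0)$, where $0<\theta<1$. Here $w_0,w_1$ are the occupation measures of policies $\pi_0,\pi_1$ that give every action positive probability. Moreover, $c\,\mathsf H(w_1)>1+\delta$ for some $\delta\in(0,1)$.
- **(P3)** Some $s^\circ\in\mathcal S_0$ has at least two successors. There are an edge $e$, a number $\beta$, and a stationary policy $\pi_2$ with occupation measure $w_2$, such that $\max\{\nu_{w_0}(e),\nu_{w_1}(e)\}<\beta<\nu_{w_2}(e)$.

**2) Time sharing.** The policy must alternate between $\pi_1$ and $\pi_0$ in runs much longer than its window. It does so by leaving marks in the state sequence.

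Let $k=\lceil L^{1/4}\rceil$. Call $t>k$ a *beat* if more than $\beta k$ of the $k$ transitions in $S_{t-k}^t$ equal $e$. The *age* $A_t$ is the time since the last beat at or before $t$, and is infinite if there is none. For real $\tau\in[0,k^2]$, define a policy $\varphi_\tau$ as follows.

- If $A_t<k^3$, use $\pi_1$. We call such a $t$ a *talk* time.
- Otherwise, use $\pi_2$ with probability $\min\{1,(k^3+\tau-A_t)^+\}$, and use $\pi_0$ with the remaining probability.

Call $t$ *active* if $A_t<k^3+k^2+k$, and *idle* otherwise. The policy and these labels depend only on the last $k_0=k^3+k^2+2k=o(L)$ transitions. Under $\varphi_\tau$, the path formed by these transitions is a Markov chain, which we call the *path chain*.

**Lemma 1.** *For large $n$ there is a $\tau$ for which the path chain has the following properties.*

1. *Some state is hit from every state in expected time $n^{o(1)}$.*
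2. *The stationary probability of being active is $\theta$.*
3. *The stationary probability of a step from idle to active is $o(1/L)$.*

Write $\varphi$ for this policy, and $P_1$ for the state kernel of $\pi_1$.

**3) Encoder.** Let $\omega$ be the path that goes $k$ times around a fixed cycle starting at $s^\circ$. Its length is $k_1=O(k)$, so $k_1\le k_0$ for large $n$. Put $L'=L-k_0$. A window of $L$ transitions is *armed* if:

- (a) its last time is a talk time;
- (b) it does not contain $\omega$;
- (c) under $\varphi$, the probability of its last $L'$ transitions, given its first $k_0$, is at most $n^{-1-\delta}$.

For every message $m$ and every armed window $\sigma$ ending in a state $s$, draw $f_m(\sigma)\sim\pi_1(\cdot|s)$ independently. The policy for $m$ plays $f_m(\sigma_t)$ when $\sigma_t$ is armed, and follows $\varphi$ otherwise. Condition (b) prevents it from replaying an old trajectory for long.

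**4) Decoder.** A time with an armed window is *fresh* if that window has not occurred before, and is a *repeat* otherwise. The receiver can identify these times from the states. It computes
$$\imath_m=\sum_{t\text{ fresh}}\log\frac{T(S_{t+1}|S_t,f_m(\sigma_t))}{P_1(S_{t+1}|S_t)}.$$
For a fixed small $\epsilon>0$, it looks for a unique $m$ with $\imath_m\ge n(\theta I(w_1)-\epsilon)$.

### 5.2 The finite-state code

**1) Inner code.** A *decision rule* is a map $\mathcal S\to\mathcal X$. We need a uniform form of the usual coding theorem with decision rules (Shannon, 1958; Wu et al., 2025).

**Lemma 2.** *Let $w\in\mathcal W$, $0<R_0<I(w)$ and $\epsilon>0$. For all large $\ell$, there are $\lfloor e^{\ell R_0}\rfloor$ sequences of $\ell$ decision rules and a decoder with the following property. For every sequence and every initial state, the error probability is at most $\epsilon$ and the expected total reward is at least $\ell(r(w)-\epsilon)$.*

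Let $1/2<a<1$, let $w$ attain $C(V)$, and take $0<R_0<\min\{C(V),a\rho/(1-a)\}$. Apply Lemma 2 with $\ell=\lfloor(a\log n-2\log\log n)/R_0\rfloor$. This gives $J=n^{a-o(1)}$ codewords, with $J\le n^a/\log^2n$. Put $D=\lceil n/J\rceil=n^{1-a+o(1)}$, and fix an integer $q\ge2$.

**2) Encoder.** For each message $m$, draw a table of independent uniform entries
$$F_m(i,j,d)\in[J],\qquad i\in[q-1],\ j\in[J],\ d\in[D].$$
The controller works in *rounds* of $q$ blocks, and plays inner codeword $j_i$ in block $i$. It chooses $j_1$ uniformly from $[J]$. It then sets $j_{i+1}=F_m(i,j_i,d_i)$, with $d_i$ uniform on $[D]$. Its memory holds $i$, $j_i$ and the position within the block. This takes $q\ell J\le K$ states for large $n$.

**3) Decoder.** The receiver decodes each block and lists the resulting *links* $(i,\hat j_i,\hat j_{i+1})$. There are $B=(q-1)\lfloor n/(q\ell)\rfloor$ links in the complete rounds. A table *contains* $(i,j,j')$ if $F_m(i,j,d)=j'$ for some $d$. The receiver looks for a unique message whose table contains at least $B'=\lceil(1-9\epsilon)B\rceil$ distinct listed links.

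## 6 Example: Lucky Wheel

The Lucky Wheel of Wu et al. (2025) has three states on a circle. The controller chooses a direction. The state moves that way with probability $0.8$ and otherwise stays.

In this section we use bits and take $L=\lfloor c\log_2n\rfloor$. Every $h(s,x)$ equals the binary entropy $h_0\approx0.722$ of $0.2$, and $\max I=0.8$. The constraint $\mathsf H(w)\ge1/c$ becomes $I(w)\ge R_c$, where $R_c=1/c-h_0$. Theorem 1 gives three regimes.

- For $c<1/(h_0+0.8)\approx0.657$, the capacity is zero.
- For $c\ge1/h_0\approx1.385$, the capacity is $C(V)$.
- Strictly between these values, let $V_c$ be the largest reward with $C(V_c)\ge R_c$. The capacity is $C(V)$ for $V\le V_c$, and $R_c(V^*-V)/(V^*-V_c)$ for $V>V_c$.

To verify the last formula, note that a feasible $w$ has $r(w)\le V_c$. Hence the objective is at most $(V^*-V)\,C(r(w))/(V^*-r(w))$. By concavity of $C$, this bound is largest at $r(w)=V_c$, where it is attained.

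A short window thus costs nothing at high rates and takes its toll at low rates. A small internal memory instead scales the whole curve.

## 7 Conclusion

We determined how much memory replaces a clock in communication through actions, for finite unichain MDPs. A window of past states adds an entropy constraint to the capacity-reward program. A randomized memory of $n^a$ states, with $1/2\le a\le1$, multiplies the capacity by $2-1/a$.

These are first-order results, and our codes are not designed for short lengths. We have not settled the boundary case $cH^*=1$. Windows that also contain the controller's past actions, which the receiver cannot see, are another open case.

## Appendix A: Technical Proofs

### A.1 An averaging lemma

We use the following standard consequence of the Poisson equation. A *step* consists of the current state, the action if there is one, and the next state. Norms are sup norms.

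**Lemma 3.** *Consider a finite Markov chain in which some state is hit from every state in expected time at most $b$. Let $f$ be a bounded function of a step, with stationary mean $\bar f$. Suppose a process follows this chain at the times of a random set $E$, where the event $t\in E$ is determined before step $t$ is taken. If $E$ consists of $j$ intervals, then $\sum_{t\in E}(f_t-\bar f)$ differs by at most $4bj\|f\|$ from a martingale with increments bounded by $(2+4b)\|f\|$.*

*Proof.* Let $g(s)$ be the expected sum of $f-\bar f$ from $s$ until the given state is hit. Then $\|g\|\le2b\|f\|$, and $f-\bar f+g(\text{next})-g(\text{current})$ has conditional mean zero. At the given state itself, this is the cycle formula for $\bar f$. Now sum over $E$. The terms in $g$ telescope on each interval. ∎

For a fixed stationary policy, $b$ is a constant. We bound the martingale by Azuma's inequality without further comment.

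### A.2 Proof of Theorem 1

**Converse.** Let $(R,V)$ be achievable with $R>0$. Fix $\delta\in(0,1)$ and a strictly positive kernel $Q$ on $\mathcal S$.

*Step 1: low-entropy windows carry little information.* Let $\nu_\sigma$ be the matrix of transition counts of a full window $\sigma$. Call $\sigma$ *rich* if $\mathsf H(\nu_\sigma)>(1-\delta)\log n$, and *poor* otherwise. A time $t>L$ takes the label of $\sigma_t$.

Given its first state, a word with counts $\nu$ has probability $e^{-\mathsf H(\nu)}$ under the kernel $\nu(s,s')/\nu(s)$. So there are at most $e^{\mathsf H(\nu)}$ such words for each first state. Hence there are at most $|\mathcal S|(L+1)^{|\mathcal S|^2}n^{1-\delta}$ poor windows.

Let $P_m(\cdot|\sigma_t)$ be the law of $S_{t+1}$ given $M=m$ and $S^t$. For poor $\sigma$, put
$$\Gamma_m(s'|\sigma)=\frac{\lceil nP_m(s'|\sigma)\rceil}{n+|\mathcal S|}.$$
This is a sub-probability vector, and it is at least $P_m(\cdot|\sigma)/(1+|\mathcal S|/n)$. By the count above, the whole table $\Gamma_M$ has entropy $o(n)$.

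Bound $H(S^{n+1}|\Gamma_M)$ by the cross-entropy of the predictor that uses $\Gamma_M$ at poor times and $Q$ at rich times. The first $L+1$ states contribute $O(L)$. Subtracting $H(S^{n+1}|M)$ gives
$$
\begin{aligned}
I(M;S^{n+1})&\le o(n)+\mathbb E\sum_{t\text{ rich}}\mathrm{KL}\big(P_M(\cdot|\sigma_t)\,\|\,Q(\cdot|S_t)\big)\\
&\le o(n)+\mathbb E\sum_{t\text{ rich}}d_Q(S_t,X_t),
\end{aligned}\tag{2}
$$
where $d_Q(s,x)=\mathrm{KL}(T(\cdot|s,x)\|Q(\cdot|s))\ge0$. The second inequality follows from convexity.

*Step 2: covering the rich times.* Let $t_1$ be the last rich time up to $n$. Let $t_{j+1}$ be the last rich time at or before $t_j-L$, as long as one exists. The intervals $[t_j-L,t_j-1]$ are disjoint, and there are at most $n/L$ of them. Their union $\mathcal B$ contains every rich time except possibly the $t_j$.

Let $\nu_{\mathcal B}$ count the transitions $(S_t,S_{t+1})$ with $t\in\mathcal B$. Superadditivity and $L\le c\log n$ give
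$$\mathsf H(\nu_{\mathcal B})\ge(1-\delta)|\mathcal B|/c.\tag{3}$$

Let $n\mu_n(s,x)$ be the expected number of $t\in\mathcal B$ with $(S_t,X_t)=(s,x)$. Define $\mu_n'$ in the same way for $[n]\setminus\mathcal B$. We claim that
$$\mathbb E\,\nu_{\mathcal B}/n=\nu_{\mu_n}+o(1),\tag{4}$$
and likewise for the complement. This needs an argument because $\mathcal B$ depends on the future.

For fixed $s,s'$, the variables $\mathbf 1\{S_t=s\}\big(\mathbf 1\{S_{t+1}=s'\}-T(s'|s,X_t)\big)$ are bounded martingale differences. Cut $[n]$ into fixed pieces of length $\lceil\sqrt L\rceil$. The absolute value of their sum over $\mathcal B$, or over its complement, is at most the total of the absolute sums over the pieces, plus a boundary term $O(n/\sqrt L)$. Its expectation is therefore $O(nL^{-1/4})$, which proves the claim.

*Step 3: passing to the limit.* The row and column sums of $\nu_{\mathcal B}$ differ by $O(n/L)$, and the same holds for the complement. By (4), every limit point of $(\mu_n,\mu_n')$ satisfies the balance equations. It thus has the form $(\theta w,(1-\theta)w')$ with $w,w'\in\mathcal W$. Fix one such limit point; it does not depend on $Q$.

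The reward constraint gives $\theta r(w)+(1-\theta)V^*\ge V$. Fano's inequality and (2) give $R\le\theta\sum w\,d_Q$. Taking the infimum over $Q$ yields $R\le\theta I(w)$, so $\theta>0$. Jensen's inequality with (3) and (4) gives $\mathsf H(w)\ge(1-\delta)/c$.

Let $\delta\to0$. By compactness, some feasible point of (1) has value at least $R$. If $cH^*<1$, there is no feasible point, so no positive rate is achievable.

**Achievability.** Rate zero is achieved by a reward-optimal policy. So let $(\theta,w)$ be optimal in (1), with positive value.

*Step 1: reduction to (P1)–(P3).* Since $cH^*>1$, mixing $w$ with a small multiple of an entropy maximizer makes the entropy constraint strict. Let $\pi_1$ be a policy with the resulting measure, and let $\pi_0$ be reward-optimal. Perturb both to give every action positive probability, and perturb $\theta$ into $(0,1)$.

Next, let the controller replace its action by a uniform one with a small fixed probability, independently at each step. This maps window policies to window policies. It is equivalent to replacing $T$ and $r$ by the corresponding averages, and we work in this new MDP from now on. Property (P1) holds in it. By continuity, so does (P2), with an arbitrarily small loss.

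Since $I(w_1)>0$, two actions have different transition laws at some $s^\circ\in\mathcal S_0$. This state has at least two successors, and it has positive mass under every $w\in\mathcal W$. Hence $w\mapsto\nu_w(e)$ is nonconstant on $\mathcal W$ for some edge $e$. Let $w_2$ maximize this linear function. Every measure in $\mathcal W$ is supported on $\mathcal S_0\times\mathcal X$, and $w_0,w_1$ are positive there. They thus lie in the relative interior of $\mathcal W$ and are not maximizers. This gives (P3).

We now analyze the code of Section 5.1, averaged over the tables. At a fresh time, the entry being read has not been read before. Therefore, *at every time that is not a repeat, the conditional law of the action given the past is that of $\varphi$.*

*Step 2: repeats are rare.* Call a repeat $t$ *leading* if none of $t-L',\dots,t-1$ is a repeat. Fix $t'<t$ and condition on the history up to $S_{t-L'}$. The equation $\sigma_t=\sigma_{t'}$ determines the next $L'$ states through $S_i=S_{i-(t-t')}$, even if the two windows overlap. If this continuation makes $t$ a leading repeat, then it is generated under $\varphi$, and by (c) it has probability at most $n^{-1-\delta}$. Summing over $t$ and $t'$, the expected number of leading repeats is at most $n^{1-\delta}$.

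From any history, $\omega$ is traced within $k_1+|\mathcal S|$ steps with probability at least $p^{k_1+|\mathcal S|}=n^{-o(1)}$. So, with probability at least $1-1/n$, every interval of $\lceil n^{\delta/2}\rceil$ times contains the end of a copy of $\omega$. By (b), each such end starts a run of at least $L'$ unarmed times.

From any repeat, we can move backward through repeats, by jumps of at most $L'$, until we reach a leading repeat. These jumps cannot cross such a run. On the event above, every repeat therefore lies within $\lceil n^{\delta/2}\rceil$ of a leading one. It follows that
$$\mathbb E[\text{number of repeats}]=O(n^{1-\delta/2}).\tag{5}$$

*Step 3: almost all talk times are fresh.* The estimates in this step and the next hold in probability. Apply Lemma 3 to the path chain at the non-repeat times after $k_0$. By Lemma 1 and (5), the error terms are $O(n^{1-\delta/3})$. So there are $\theta n+o(n)$ active times and $o(n/L)$ steps from idle to active.

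A run of active non-talk times has length at most $k^2+k$, and it follows at least $k^3$ talk times. Hence there are $\theta n+o(n)$ talk times, forming at most $n/k^3+1$ intervals. The idle times form $o(n)$ intervals.

Call a talk time $t>L$ *regular* if all of $t-L,\dots,t$ are active and none is a repeat. By the preceding counts, all but $o(n)$ talk times are regular. We show that, uniformly in $t$, the probability that $t$ is regular but unarmed is $o(1)$.

Condition (a) holds at any talk time. Each departure from $s^\circ$ takes a prescribed edge with probability at most $1-p$. Hence (b) fails with probability at most $L(1-p)^k=o(1)$.

For (c), suppose that $t$ is regular. All but $o(L)$ of the $L'$ preceding steps are then talk steps, and these form $o(L)$ intervals. The negative logarithm of the probability in (c) is at least the sum of $-\log P_1(S_{i+1}|S_i)$ over these talk steps. Apply Lemma 3 to $\pi_1$ at the non-repeat talk times in $[t-L',t-1]$. Outside an event of probability $o(1)$, the sum is $L\,\mathsf H(w_1)+o(L)$ whenever $t$ is regular. This exceeds $(1+\delta)\log n$, as required.

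Thus all but $o(n)$ talk times are fresh.

*Step 4: reward and decoding.* Apply Lemma 3 to $\pi_1$ at the non-repeat talk times, and to $\pi_0$ at the idle times. The remaining $o(n)$ times contribute bounded terms. The empirical reward therefore converges to $\theta r(w_1)+(1-\theta)r(w_0)$, and $\imath_M/n\to\theta I(w_1)$.

For $m\ne M$, the table $f_m$ is independent of the trajectory. Fresh windows are distinct, so $\mathbb E[e^{\imath_m}\mid S^{n+1},M]=1$. By Markov's inequality and a union bound, the error probability vanishes when $|\mathcal M|=\lfloor e^{n(\theta I(w_1)-2\epsilon)}\rfloor$.

Finally, consider the error probability plus the mean absolute deviation of the empirical reward from its target. Its average over the tables tends to zero, so it tends to zero for some fixed sequence of tables. Letting $\epsilon$ and the perturbations of Step 1 tend to zero completes the proof. ∎

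### A.3 Proof of Theorem 2

**A general bound.** Consider any sequence of codes that meets the reward constraint $V$. Let $\bar w_n$ be the average law of $(S_t,X_t)$ over $t\in[n]$. Its limit points lie in $\mathcal W$ and have reward at least $V$. By the chain rule and concavity,
$$H(S^{n+1})-\sum_t\mathbb E\,h(S_t,X_t)\le\log|\mathcal S|+nI(\bar w_n)\le nC(V)+o(n).\tag{6}$$
Also $H(S^{n+1}|M)\ge\sum_t\mathbb E\,h(S_t,X_t)$. So Fano's inequality bounds every achievable rate by $C(V)$. For $a\ge1$, the memory can count time, and Lemma 2 with $\ell=n$ attains $C(V)$ without randomness.

**Achievability for $1/2<a<1$.** We may assume that $C(V)>0$ and $\rho>0$. Use the code of Section 5.2. For every table, the expected average reward is at least $V-\epsilon-o(1)$. The randomness per step is at most
$$\frac{\log J+(q-1)\log D}{q\ell}+o(1)\ \longrightarrow\ R_0\left(\frac1q+\frac{q-1}{q}\cdot\frac{1-a}{a}\right),$$
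which is below $\rho$ for large $q$.

Consider two different rounds, averaged over the tables. Let $p_i$ be the probability that their $i$-th codewords agree. Then $p_1=1/J$ and $p_{i+1}\le p_i/D+1/J$, so $p_i\le2/J$. Since $D\le J$ for large $n$, their $i$-th links agree with probability at most
$$p_i\left(\frac1D+\frac1J\right)\le\frac4{JD}\le\frac4n .$$
The expected number of coinciding pairs of transmitted links is thus $O(B^2/n)=o(B)$.

Each block is decoded wrongly with conditional probability at most $\epsilon$, given the past. With probability tending to one, at most a fraction $2\epsilon$ of the blocks are wrong, and they spoil at most $8\epsilon B$ links. Hence the true message passes the decoder's test with probability tending to one.

The table of any other message is independent of the decoded list. Distinct links require distinct table entries. So this table contains $B'$ given distinct links with probability at most $(D/J)^{B'}$. The error probability, averaged over the tables, is therefore at most
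$$o(1)+|\mathcal M|\,2^B(D/J)^{B'}.$$
This vanishes at every rate below $(1-9\epsilon)(1-1/q)R_0(2a-1)/a$. Fix tables that do at least as well as the average. Then let $\epsilon\to0$, $q\to\infty$ and $R_0\uparrow\min\{C(V),a\rho/(1-a)\}$.

**Converse for $a<1$.** The capacity is nondecreasing in $a$, so assume $1/2\le a<1$. We approximate each controller by a sketch that can be described with $o(n)$ nats. The sketch fails only at steps where the states reveal much of the controller's randomness.

Fix $0<\delta<(1-a)/2$ and let $\mathcal Y=\mathcal X\times[K]$. For this part, set
$$\ell=\lceil\log^2n\rceil,\qquad \epsilon=\frac1{\log n},\qquad D=\lceil n^{1-a-\delta}\rceil,\qquad \lambda_0=n^{1-a-2\delta},$$
$$\Lambda=\log\frac{|\mathcal Y|}{\epsilon\lambda_0}=(2a-1+2\delta+o(1))\log n .$$

A *sketch* $\Gamma$ of a controller $\kappa$ has $\ell$ independent layers. Each layer holds $D$ independent samples from $\kappa(\cdot|z,s)$ for every $(z,s)$. Let $\hat\kappa_t$ be the empirical kernel of layer $t$. From a given initial pair $(z_1,s_1)$, let $Q_\Gamma$ be the law of $\mathbf S=S_2^{\ell+1}$ when step $t$ uses the kernel
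$$\tilde\kappa_t=(1-\epsilon)\hat\kappa_t+\epsilon/|\mathcal Y|.$$

**Lemma 4.** *Fix $\kappa$ and $(z_1,s_1)$. Let $P$ be the resulting law of $(Y^\ell,\mathbf S)$, and let $\Gamma$ be an independent sketch of $\kappa$. Put $\Delta=H(\mathbf S)-\sum_{t\le\ell}\mathbb E\,h(S_t,X_t)$. Then*
$$0\le\Delta\le\sum_{t\le\ell}H(Y_t|Z_t,S_t),$$
*and, uniformly in $\kappa$ and $(z_1,s_1)$,*
$$\mathbb E\log\frac{P(\mathbf S)}{Q_\Gamma(\mathbf S)}\le\chi\,\Delta+o(\ell),\qquad\text{where }\ \chi=\frac{2a-1+2\delta}{1-a-2\delta}.$$

*Proof.* Define
$$\lambda_t=\frac{P(y_t|y^{t-1},\mathbf s)}{\kappa(y_t|z_t,s_t)}.$$
The numerator is conditioned on the whole state sequence of the block. Call step $t$ *exposed* if $\lambda_t>\lambda_0$. Let $N(y^\ell,\mathbf s)$ be the number of exposed steps.

*Exposed steps are paid for by $\Delta$.* We have $\prod_t\lambda_t=\prod_tT(s_{t+1}|s_t,x_t)/P(\mathbf s)$, so $\sum_t\mathbb E\log\lambda_t=\Delta$. The upper bound on $\Delta$ follows from $\lambda_t\le1/\kappa(y_t|z_t,s_t)$.

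Given $(y^{t-1},\mathbf s)$, let $p_{\rm ex}$ be the probability that step $t$ is exposed. Using $\log\lambda\ge1-1/\lambda$ on the unexposed values, we get
$$\mathbb E[\log\lambda_t\mid y^{t-1},\mathbf s]\ge p_{\rm ex}\log\lambda_0+(1-p_{\rm ex})-1 .$$
Summing over $t$ gives
$$(\log\lambda_0-1)\,\mathbb EN\le\Delta .\tag{7}$$

*The sketch handles the other steps.* Fix $\mathbf s$ with $P(\mathbf s)>0$. All sums below are over paths $y=y^\ell$ with $P(y|\mathbf s)>0$. Put $\xi_t=1$ at an exposed step, and $\xi_t=\hat\kappa_t(y_t|z_t,s_t)/\kappa(y_t|z_t,s_t)$ at any other step. Let $\Xi(y)=\prod_t\xi_t$. The layers are independent, so $\mathbb E_\Gamma\,\Xi(y)=1$.

At an unexposed step, $\tilde\kappa_t/\kappa\ge(1-\epsilon)\xi_t$. At an exposed step, $\kappa<1/\lambda_0$, so $\tilde\kappa_t/\kappa\ge e^{-\Lambda}$. Hence
$$\frac{Q_\Gamma(\mathbf s)}{P(\mathbf s)}\ge(1-\epsilon)^\ell\sum_yP(y|\mathbf s)\,\Xi(y)\,e^{-\Lambda N(y,\mathbf s)}.\tag{8}$$

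Let $\Omega_0=1$ and $\Omega_t=\sum_{y^t}P(y^t|\mathbf s)\,\xi_1\cdots\xi_t$. To pass from $\Omega_{t-1}$ to $\Omega_t$, we multiply the term of each prefix $y^{t-1}$ by
$$\zeta(y^{t-1})=p_{\rm ex}+\sum_{y_t}\hat\kappa_t(y_t|z_t,s_t)\,\lambda_t\mathbf 1\{\lambda_t\le\lambda_0\}.$$
The last sum is an average of $D$ independent variables in $[0,\lambda_0]$, each with mean $1-p_{\rm ex}$. So $\zeta$ has mean one and variance at most $\lambda_0/D\le n^{-\delta}$. It depends only on layer $t$.

By the Cauchy–Schwarz inequality, the product of two such factors has mean at most $1+n^{-\delta}$. Thus $\mathbb E\,\Omega_t^2\le(1+n^{-\delta})\,\mathbb E\,\Omega_{t-1}^2$. It follows that $\Omega_\ell$ has mean one and variance $O(\ell n^{-\delta})$. Chebyshev's inequality gives
$$\Pr(\Omega_\ell<1-\epsilon)\le n^{-\delta+o(1)}.$$

When $\Omega_\ell\ge1-\epsilon$, apply Jensen's inequality to (8) with the weights $P(y|\mathbf s)\Xi(y)/\Omega_\ell$. This gives
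$$\log\frac{P(\mathbf s)}{Q_\Gamma(\mathbf s)}\le(\ell+1)\log\frac1{1-\epsilon}+\frac{\Lambda}{1-\epsilon}\sum_yP(y|\mathbf s)\,\Xi(y)\,N(y,\mathbf s).$$
In every case, the left side is at most $\ell\log(|\mathcal Y|/\epsilon)=O(\log^3n)$, because $\tilde\kappa_t\ge\epsilon\kappa/|\mathcal Y|$. Averaging over $\Gamma$ and $\mathbf S$, we obtain
$$\mathbb E\log\frac{P(\mathbf S)}{Q_\Gamma(\mathbf S)}\le\frac{\Lambda}{1-\epsilon}\,\mathbb EN+o(\ell).$$
The lemma now follows from (7), since $\Lambda/(\log\lambda_0-1)\to\chi$ and $\Delta\le\ell\log|\mathcal S|$. ∎

Now take codes that achieve $(R,V)$ with budget $\rho$. We may assume that $\ell$ divides the number of steps, since running fewer than $\ell$ extra steps changes each total by $o(n)$. Let $\mathbf S_b$ be the states produced in the $b$-th block of length $\ell$. Let $O_b$ be the pair $(Z_t,S_t)$ at the start of that block.

Draw one sketch $\Gamma$ of $\kappa_M$, independently of the trajectory given $M$, and use it for all blocks. We have
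$$H(\Gamma)\le\ell K|\mathcal S|D\log|\mathcal Y|=o(n),\qquad \sum_bH(O_b)\le\frac n\ell\log(K|\mathcal S|)=o(n).$$
Therefore
$$H(S^{n+1})\le o(n)+\sum_b\mathbb E\big[-\log Q_\Gamma(\mathbf S_b|O_b)\big].$$
By the Markov property, $H(S^{n+1}|M)\ge\sum_bH(\mathbf S_b|M,O_b)$. Define
$$\Delta_n=\sum_bH(\mathbf S_b|M,O_b)-\sum_t\mathbb E\,h(S_t,X_t).$$
Apply Lemma 4 to each block, conditionally on $(M,O_b)$, and use (6). This yields
$$
\begin{aligned}
I(M;S^{n+1})&\le\chi\,\Delta_n+o(n),\\
\Delta_n&\le n\rho+o(n),\\
I(M;S^{n+1})+\Delta_n&\le nC(V)+o(n).
\end{aligned}
$$
By Fano's inequality, $R\le\chi\rho$ and
$$R\le\frac{\chi}{1+\chi}\,C(V)=\frac{2a-1+2\delta}{a}\,C(V).$$
Letting $\delta\to0$ completes the proof. ∎

### A.4 Proof of Lemma 1

Fix a path of length $k_0$ in $\mathcal S_0$. By (P1), from any history it is traced within $k_0+|\mathcal S|$ steps with probability at least $p^{k_0+|\mathcal S|}$. Its expected hitting time is thus $e^{O(k_0)}=n^{o(1)}$, which proves property 1 for every $\tau$. In particular, the stationary law is unique and continuous in $\tau$.

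We work with the two-sided stationary process. By Lemma 3 and (P3), there is a $\gamma>0$ such that, for large $k$, each of the following events has probability at most $e^{-\gamma k}$ from any history:

- the next $k$ steps form at most three runs of $\pi_0$ and $\pi_1$, and end at a beat;
- the next $k$ steps all use $\pi_2$, and do not end at a beat.

If $t-1$ is idle and $t$ is active, then $t$ is a beat and the preceding $k$ steps used $\pi_0$. This has probability at most $e^{-\gamma k}=o(1/L)$. So property 3 also holds for every $\tau$.

Let $\vartheta(\tau)$ be the stationary probability of being active. For $\tau=0$, the policy $\pi_2$ is never used, and every run of $\pi_1$ lasts at least $k^3$ steps. Any $k$ consecutive steps then form at most three runs. Hence $\vartheta(0)\le k_0e^{-\gamma k}\to0$.

For $\tau=k^2$, reaching age $k^3+k^2$ after a beat requires $k$ consecutive groups of $k$ steps of $\pi_2$, with no beat. This has probability at most $e^{-\gamma k^2}$. From every state, some path of length $k$ ends at a beat, since $\pi_2$ produces such a path with positive probability. So each later group of $k$ steps ends at a beat with probability at least $p^k$. Summing over the possible ages gives
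$$1-\vartheta(k^2)\le e^{-\gamma k^2}\,k\,p^{-k}\to0 .$$
The intermediate value theorem now gives a $\tau$ with $\vartheta(\tau)=\theta$. ∎

### A.5 Proof of Lemma 2

Let $\pi$ be a policy with occupation measure $w$ and state kernel $P_\pi$. Draw $2\lfloor e^{\ell R_0}\rfloor$ codewords with independent entries $u_t(s)\sim\pi(\cdot|s)$. Give each codeword the score
$$\imath=\sum_{t\le\ell}\log\frac{T(S_{t+1}|S_t,u_t(S_t))}{P_\pi(S_{t+1}|S_t)}.$$

Averaged over the draw, the transmitted codeword generates the chain of $\pi$. By Lemma 3, from every initial state, its empirical reward tends to $r(w)$ and its normalized score $\imath/\ell$ tends to $I(w)$, in probability. For any other codeword, $e^{\imath}$ has conditional mean one given the states. Decoding with the threshold $\ell(R_0+I(w))/2$ therefore has vanishing error probability.

For each codeword, add its error probability to the mean absolute deviation of its empirical reward from $r(w)$, and sum over the initial states. The expectation of this quantity tends to zero. Choose a codebook in which its average is at most $\epsilon/2$, and keep the better half of the codewords. ∎
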